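\documentclass[aps,pre,twocolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Annealed Vapnik-Chervonenkis entropy of simplex learning:\\ an elementary derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the inputs of a linear classifier come in groups that must share a label, more data can mean fewer available classifications.
Pastore, Rotondo, Erba, and Gherardi showed this for randomly oriented simplexes of $k$ points, by singularity analysis of a mean-field recurrence.
Here we obtain their asymptotic formula, for every $k$, from one chain of coefficientwise inequalities, which encloses the mean-field count between two binomial coefficients at all dimensions and sample sizes.
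The nonmonotonic entropy, their equation for the transition, and their scaling form follow in a few lines.
Two further arguments remove the approximations of the original theory.
The first locates the exact transition of the recurrence, strictly between the storage capacity and the earlier estimate.
The second replaces the mean-field count by the true average, for any simplex that lies in an open half-space and is not a single point.
We also prove that the entropy of margin classification of Gaussian inputs is nonmonotonic in high dimension.
All entropies are logarithms of average counts.
\end{abstract}

\maketitle

\section{Introduction}

Counting the classifications that a machine can realize is one of the oldest ways to measure its complexity.
For a linear separator and $p$ points in general position in $\mathbb R^n$, the count is given by Cover's theorem~\cite{Cover}.
Its logarithm, the Vapnik-Chervonenkis (VC) entropy, never decreases with $p$.
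Work on invariant recognition has since replaced points by extended objects, each carrying one label.
Chung, Lee, and Sompolinsky computed the capacity for such objects with replicas~\cite{CLS}.
Rotondo, Cosentino Lagomarsino, and Gherardi proposed a mean-field version of Cover's recurrence for simplexes, and extracted the capacity from a random walk~\cite{RCG}; this model was developed further in Ref.~\cite{Gherardi}.

Pastore, Rotondo, Erba, and Gherardi~\cite{PREG} (see also~\cite{RPG}) found that the same recurrence behaves very differently from Cover's at large $p$.
Their main result is an asymptotic formula for its solution, which shows that the entropy rises and then falls, and points to a transition beyond the storage capacity.
That result is spread over Sec.~III of Ref.~\cite{PREG}, whose two numbered theorems are classical background, and we collect it in Theorem~\ref{thm:main}.
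The original derivation takes generating functions in $p$, expands them in partial fractions, and follows the dominant pole by induction on $n$.
The constants come from a second recurrence, in $k$, and are bounded by an induction with Lagrange multipliers.
We know of no other proof.

Our purpose is to give a proof that needs none of these steps.
Each new simplex multiplies the generating function in $n$ by a fixed polynomial.
After normalization, this polynomial lies coefficient by coefficient between $1+sx$ and $1/(1-sx)$, with the same $s$ on both sides.
Raising this inequality to a power proves the asymptotic formula, with explicit error bounds.

Section~\ref{sec:setting} fixes the definitions.
Theorem~\ref{thm:main} is stated in Sec.~\ref{sec:comb}, and its whole proof is in Secs.~\ref{sec:proof} and~\ref{sec:stirling}.
The rest of the paper goes beyond that theorem.
Reference~\cite{PREG} estimates the transition by using a fixed-$n$ formula at $p\propto n$, a step its authors describe as perturbative; Sec.~\ref{sec:true} finds the exact transition.
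The recurrence itself rests on a mean-field argument; Sec.~\ref{sec:geom} derives the true average count from the geometry, and treats margin learning.
We do not use or prove the replica predictions of Refs.~\cite{PREG,Pastore}.

\section{Counting dichotomies of structured data}
\label{sec:setting}

\subsection{Simplex learning}

A multiplet is a set $X$ of $k$ unit vectors in $\mathbb R^n$ with prescribed overlaps.
The data are $p$ copies $X^\mu=U_\mu X$, where the $U_\mu$ are independent uniformly random orthogonal matrices.
A labelling $\sigma\in\{\pm1\}^p$ is realizable if the open cone
\begin{equation}
D_\sigma=\{w:\ \sigma^\mu\, w\cdot\xi>0\ \text{ for all $\mu$ and all }\xi\in X^\mu\}
\end{equation}
is nonempty.
We write $\mathcal N$ for the number of realizable labellings and $\bar C_{n,p}=\av{\mathcal N}$ for its average.
The annealed VC entropy is $\log\bar C_{n,p}$.
By the thermodynamic limit we mean $n\to\infty$ and $p/n\to\alpha\in(0,\infty)$, with $k$ and the overlaps fixed.
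The storage capacity $\alpha_{\mathrm c}$ is the load $\alpha$ at which the realizable fraction of the $2^p$ labellings drops from $1$ to $0$.

\subsection{Mean-field recurrence}

The quantity analyzed in Ref.~\cite{PREG} is the mean-field approximation $C_{n,p}$ to $\bar C_{n,p}$.
It is defined by
\begin{equation}
\label{eq:rec}
C_{n,p+1}=\sum_{l=0}^k\theta^k_l\,C_{n-l,p},
\end{equation}
with $C_{n,1}=2$ for $n\ge1$ and $C_{n,p}=0$ for $n\le0$.
The coefficients obey
\begin{equation}
\label{eq:rectheta}
\theta^k_l=\psi_k\theta^{k-1}_l+(1-\psi_k)\theta^{k-1}_{l-1},
\end{equation}
with $\theta^1_0=\theta^1_1=1$ and $\theta^k_l=0$ unless $0\le l\le k$.
The number $\psi_m$ is the probability that a random hyperplane through the origin leaves $m$ points of $X$ on one side, given that it does so for $m-1$ of them, averaged over the choices of points.

We only assume $k\ge2$ and $0<\psi_m\le1$.
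Cover's recurrence is the case where all $\psi_m=1$.
If some $\psi_m$ vanishes, then $C_{n,p}=0$ for $p>n$ and there are no asymptotics to compute.
From now on we write $\theta_l$ for $\theta^k_l$ and $\mathcal H_{n,p}=\log C_{n,p}$.

\section{Combinatorial approach}
\label{sec:comb}

The asymptotic form of Ref.~\cite{PREG} and its entropy density are
\begin{align*}
\hat C_{n,p}&=2\binom{p+n-1}{n-1}\theta_1^{\,n-1}\theta_0^{\,p-n},\\
\hat h(\alpha)&=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha\\
&\quad+(\alpha-1)\log\theta_0+\log\theta_1 .
\end{align*}

\begin{theorem}[Pastore, Rotondo, Erba, Gherardi]
\label{thm:main}
Let $\psi_2,\dots,\psi_k\in(0,1]$.

(i) At fixed $n\ge1$, $C_{n,p}\sim\hat C_{n,p}$ as $p\to\infty$, and
\begin{equation}
\label{eq:theta01}
\theta_0=\prod_{m=2}^k\psi_m,\qquad
\frac{\theta_1}{\theta_0}=2-k+\sum_{m=2}^k\frac1{\psi_m}.
\end{equation}

(ii) $\mathcal H_{n,p}=p\log2$ when $k(p-1)<n$.
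If $\theta_0<1$, then $\mathcal H_{n,p}\to-\infty$ as $p\to\infty$, so the entropy is nonmonotonic in $p$ for every $n>k$.

(iii) At given $k$ and $\theta_0$, the sharp bounds on $\theta_1$ are
\begin{equation}
\label{eq:thetabounds}
(k-1)\theta_0^{1-1/(k-1)}+(2-k)\theta_0\le\theta_1\le1 .
\end{equation}
The left side is at least $\theta_0(1-\log\theta_0)$.

(iv) If $\theta_0<1$, then $\hat h$ has exactly one positive zero $\hat\alpha$.
In the thermodynamic limit, $\log\hat C_{n,p}$ tends to $+\infty$ for $\alpha<\hat\alpha$ and to $-\infty$ for $\alpha>\hat\alpha$.
If $p=\hat\alpha(n+y)$ with $y$ bounded, then
\begin{equation}
\label{eq:hatscaling}
\hat C_{n,p}\sim\frac{n^{-1/2}}{\theta_1}\sqrt{\frac{2/\pi}{\hat\alpha(1+\hat\alpha)}}
\left(\frac{1+\hat\alpha}{\hat\alpha}\,\theta_0\right)^{\hat\alpha y}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:hatscaling} is a finite-size scaling form with exponents $\beta=1/2$ and $\nu=1$.

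\subsection{Asymptotics and nonmonotonicity by comparison of coefficients}
\label{sec:proof}

Let $\Theta(x)=\sum_l\theta_lx^l$.
Each step of Eq.~\eqref{eq:rectheta} multiplies this polynomial by $\psi_k+(1-\psi_k)x$.
Hence $\theta_0=\prod_m\psi_m$ and
\begin{equation*}
\Theta(x)=\theta_0\prod_{m=1}^k(1+r_mx),
\end{equation*}
where $r_1=1$ and $r_m=1/\psi_m-1\ge0$ for $m\ge2$.
Put $s=\sum_m r_m\ge1$.
Then $\theta_1=s\theta_0$, which is Eq.~\eqref{eq:theta01}.
In the same way, each step of Eq.~\eqref{eq:rec} is a multiplication by $\Theta$, so
\begin{equation}
\label{eq:gf}
\sum_{n\ge1}C_{n,p}\,x^{n-1}=\frac{2\,\Theta(x)^{p-1}}{1-x}.
\end{equation}
(This is the path sum of Ref.~\cite{RCG} written as a series; see also Ref.~\cite{Gherardi}. We claim no novelty for it.)

Write $\preceq$ for coefficientwise inequality of power series.
Between series with nonnegative coefficients, such inequalities can be multiplied.
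The coefficient of $x^l$ in $\prod_m(1+r_mx)$ consists of some of the terms of $(\sum_m r_m)^l=s^l$.
Therefore
\begin{equation}
\label{eq:key}
1+sx\preceq\frac{\Theta(x)}{\theta_0}\preceq\frac1{1-sx}.
\end{equation}
Also $1\preceq(1-x)^{-1}\preceq(1-sx)^{-1}$, because $s\ge1$.
Multiplying,
\begin{equation*}
(1+sx)^{p-1}\preceq\frac{[\Theta(x)/\theta_0]^{p-1}}{1-x}\preceq(1-sx)^{-p}.
\end{equation*}
Take the coefficient of $x^{n-1}$ and divide by $s^{n-1}$.
For all $n,p\ge1$,
\begin{equation}
\label{eq:sandwich}
\binom{p-1}{n-1}\le\frac{C_{n,p}}{2\,\theta_1^{\,n-1}\theta_0^{\,p-n}}\le\binom{p+n-2}{n-1}.
\end{equation}

At fixed $n$, both binomials, like the one in $\hat C_{n,p}$, are asymptotic to $p^{n-1}/(n-1)!$.
This proves (i), and shows that $C_{n,p}\to0$ when $\theta_0<1$.
If $k(p-1)<n$, then $\Theta^{p-1}$ has degree less than $n$, and Eq.~\eqref{eq:gf} gives $C_{n,p}=2\Theta(1)^{p-1}=2^p$.
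This proves (ii).

\subsection{Range of the parameters and estimated transition point}
\label{sec:stirling}

For the upper bound in (iii), note that
\begin{equation*}
s=1+\sum_{m\ge2}r_m\le\prod_{m\ge2}(1+r_m)=\frac1{\theta_0},
\end{equation*}
with equality when at most one $\psi_m$ differs from $1$.
The inequality of arithmetic and geometric means in Eq.~\eqref{eq:theta01}, followed by $e^t\ge1+t$, gives
\begin{equation*}
s\ge2-k+(k-1)\theta_0^{-1/(k-1)}\ge1-\log\theta_0 .
\end{equation*}
The first step is an equality when all $\psi_m$ coincide, and the second is strict when $\theta_0<1$.
Multiplying by $\theta_0$ proves (iii).

For (iv), Stirling's formula at $p=\alpha n$ gives
\begin{equation*}
\hat C_{n,p}\sim\frac{n^{-1/2}}{\theta_1}\sqrt{\frac{2/\pi}{\alpha(1+\alpha)}}\;e^{n\hat h(\alpha)},
\end{equation*}
locally uniformly in $\alpha>0$.
The function $\hat h$ starts from $\hat h(0^+)=\log s>0$.
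Its derivative $\log[\theta_0(1+\alpha)/\alpha]$ decreases to $\log\theta_0<0$, so $\hat h$ changes sign exactly once.
At $\alpha=\hat\alpha(1+y/n)$ we have $n\hat h(\alpha)=\hat\alpha y\,\hat h'(\hat\alpha)+O(1/n)$, which is Eq.~\eqref{eq:hatscaling}.
Theorem~\ref{thm:main} is proved.\eop

Equation~\eqref{eq:sandwich} gives more than (i): it shows that $C_{n,p}\le\hat C_{n,p}$ for all $n$ and $p$.
Thus $C_{n,p}$ itself vanishes in the thermodynamic limit for $\alpha>\hat\alpha$, which does not follow from asymptotics at fixed $n$.

\subsection{Exact transition point and finite-size scaling}
\label{sec:true}

Part (iv) concerns the asymptotic form $\hat C_{n,p}$.
We now prove its counterpart for $C_{n,p}$.
Define
\begin{equation}
\label{eq:alphastar}
f(x)=\frac{\log\Theta(x)}{\log x},\qquad
\frac1{\alpha_*}=\max_{0<x<1}f(x).
\end{equation}

\begin{theorem}
\label{thm:true}
Let $0<\theta_0<1$.
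The maximum in Eq.~\eqref{eq:alphastar} is positive and is attained at a unique point $x_*$.

(a) The capacity is $\alpha_{\mathrm c}=2/\Theta'(1)$, and $\alpha_{\mathrm c}<\alpha_*$.
In the thermodynamic limit, $C_{n,p}$ grows exponentially for $\alpha<\alpha_*$ and decays exponentially for $\alpha>\alpha_*$.

(b) If $p=\alpha_*(n+y)$ with $y$ bounded, then $C_{n,p}\sim A\,n^{-1/2}x_*^{\,y}$ for a constant $A>0$.

(c) $\alpha_*<\hat\alpha$.
\end{theorem}

The proof applies Cram\'er's exponential change of measure, in the manner of Bahadur and Rao~\cite{BR}, to the random walk of Ref.~\cite{RCG}.
For unstructured points, Cover's formula is studied through deviation estimates for a random walk in Ref.~\cite{HS}.

For $0<x\le1$, let $S$ be the sum of $q=p-1$ independent steps, each equal to $l$ with probability $\theta_lx^l/\Theta(x)$.
A step has mean $\lambda(x)=x\Theta'(x)/\Theta(x)$ and variance $x\lambda'(x)>0$, so $\lambda$ is strictly increasing.
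Equation~\eqref{eq:gf} reads
\begin{equation}
\label{eq:tilt}
C_{n,p}=2\,\Theta(x)^q\av{x^{-S}\,\mathbf 1_{S<n}} .
\end{equation}
At $x=1$ this says $C_{n,p}/2^p=\mathrm P(S<n)$, and the law of large numbers gives $\alpha_{\mathrm c}=1/\lambda(1)=2/\Theta'(1)$.

Since $0<\theta_0<1$ and $\Theta(1)=2$, the function $f$ tends to $0$ from above as $x\to0$ and to $-\infty$ as $x\to1$.
It therefore has a positive maximum at an interior point $x_*$.
As $f'=(\lambda-f)/(x\log x)$,
\begin{equation*}
\lambda(x_*)=f(x_*)=1/\alpha_* .
\end{equation*}
Monotonicity of $\lambda$ shows that $x_*$ is unique and that $\alpha_*>\alpha_{\mathrm c}$.

For $x<1$ we have $\Theta(x)^qx^{-S}=x^{qf(x)-S}$.
The choice $x=x_*$ gives $C_{n,p}\le2x_*^{q/\alpha_*-n}$, which decays exponentially if $\alpha>\alpha_*$.
If $\alpha<\alpha_*$, take $x$ slightly larger than $x_*$, so that
\begin{equation*}
f(x)\le1/\alpha_*<\lambda(x)<1/\alpha .
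\end{equation*}
Let $\epsilon=[\lambda(x)-f(x)]/2$.
By the law of large numbers, $q[f(x)+\epsilon]\le S<n$ with probability tending to $1$.
Hence $C_{n,p}\ge x^{-\epsilon q}$ for large $n$, which proves (a).

For (b), take $x=x_*$ and split Eq.~\eqref{eq:tilt} according to the value of $n-S$:
\begin{equation}
\label{eq:window}
C_{n,p}=2x_*^{\,y-1/\alpha_*}\sum_{i\ge1}x_*^{\,i}\,\mathrm P(S=n-i).
\end{equation}
The local central limit theorem~\cite{GK} states that, for independent identically distributed integer steps of mean $\lambda$, finite variance $v>0$, and maximal span $1$,
\begin{equation*}
\sup_{j\in\mathbb Z}\Big|\sqrt{2\pi vq}\;\mathrm P(S=j)-e^{-(j-q\lambda)^2/(2vq)}\Big|\to0
\end{equation*}
as $q\to\infty$.
It applies because $\theta_0,\theta_1>0$.
Here $n-q\lambda$ is bounded, so the numbers $\sqrt{2\pi vq}\,\mathrm P(S=n-i)$ are uniformly bounded and tend to $1$ for each $i$.
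Dominated convergence proves (b), with $v=x_*\lambda'(x_*)$ and
\begin{equation*}
A=\frac{2x_*^{1-1/\alpha_*}}{(1-x_*)\sqrt{2\pi v\alpha_*}} .
\end{equation*}

For (c), take $x=1/[s(1+\alpha_*)]$.
Since $\Theta$ is a polynomial, Eq.~\eqref{eq:key} gives the strict inequality $\Theta(x)<\theta_0/(1-sx)$.
Together with $f(x)\le1/\alpha_*$, this yields
\begin{equation*}
0\le\alpha_*\log\Theta(x)-\log x<\hat h(\alpha_*),
\end{equation*}
so $\alpha_*<\hat\alpha$.\eop

For orthogonal pairs, $\Theta(x)=(1+x)^2/2$, and the three loads are $\alpha_{\mathrm c}=1$, $\alpha_*\approx4.54$, and $\hat\alpha\approx4.86$.
The perturbative step of Ref.~\cite{PREG} thus shifts the critical point but gives the correct exponents.

\section{Geometric approach}
\label{sec:geom}

So far Eq.~\eqref{eq:rec} has served as a definition, as it does in Ref.~\cite{PREG}.
We now drop it and count the realizable labellings directly.

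\subsection{Exact count for simplexes}

Assume that $X$ lies in an open half-space bounded by a hyperplane through the origin; otherwise $\mathcal N=0$.
Let $K$ be the convex cone generated by $X$.
For each face $F$ of $K$, including $\{0\}$ and $K$, let $E_F$ be its linear span and put
\begin{equation*}
F^*=\{w\in E_F^\perp:\ w\cdot\xi>0\ \text{ for all }\xi\in X\setminus F\}.
\end{equation*}
Each $F^*$ is nonempty and open in $E_F^\perp$.
A vector $w$ that is nonnegative on $X$ lies in exactly one $F^*$, the one with $F=K\cap w^\perp$.

Let $b_F$ be the standard Gaussian measure of $F$ in $E_F$, and $c_F$ that of $F^*$ in $E_F^\perp$.
(A zero-dimensional space has total mass $1$.)
Define
\begin{equation}
\bar\Theta(x)=\sum_l\bar\theta_lx^l=2\sum_Fb_Fc_F\,x^{\dim F}.
\end{equation}
The numbers $\bar\theta_l/2$ are the conic intrinsic volumes of $K$.
They depend on the overlaps but not on $n$.

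\begin{theorem}
\label{thm:exact}
If $X\subset\mathbb R^n$ lies in an open half-space and $p\ge1$, then $\bar C_{n,p}$ is the coefficient of $x^{n-1}$ in
\begin{equation}
\label{eq:exact}
\frac{2\,\bar\Theta(x)^p}{1-x^2}.
\end{equation}
\end{theorem}

This identity is a case of the iterated kinematic formula of integral geometry; see Ref.~\cite{SW} and Fact~C.5 of Ref.~\cite{MT}.
We prove it directly instead.
The proof combines Cover's slicing argument~\cite{Cover}, the counting of cells by projections~\cite{KS}, and a face-by-face average in the spirit of Amelunxen and Lotz~\cite{AL}.

\paragraph{Slicing.}
Let $W_d$ be the span of the first $d$ coordinate vectors $e_1,\dots,e_d$, and let $\mathcal N_d$ count the $\sigma$ for which $D_\sigma$ meets $W_d$.
Thus $\mathcal N_0=0$ and $\mathcal N_n=\mathcal N$.
Fix $1\le d\le n$, and let $M$ count the $\sigma$ for which $D_\sigma\cap W_d$ contains a vector with $e_d\cdot w>0$.
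A nonempty open convex subset of $W_d$ meets both sides of $W_{d-1}$ if it meets $W_{d-1}$, and exactly one side otherwise.
Since $D_{-\sigma}=-D_\sigma$,
\begin{equation}
\label{eq:slice}
\mathcal N_d+\mathcal N_{d-1}=2M .
\end{equation}

\paragraph{Projecting.}
Consider a tuple of faces $(F_1,\dots,F_p)$, and put $E_\mu=U_\mu E_{F_\mu}$ and $j=\sum_\mu\dim F_\mu$.
The following holds almost surely (Appendix~\ref{app}).
If $j\ge d$, then $W_d^\perp+\sum_\mu E_\mu=\mathbb R^n$.
If $j<d$, this sum is direct, and there is a unique decomposition
\begin{equation}
\label{eq:decomp}
e_d=w+u_0-\sum_{\mu=1}^pu_\mu
\end{equation}
with $u_0\in W_d^\perp$, $u_\mu\in E_\mu$, and $w$ orthogonal to all these subspaces.
Moreover $w\ne0$, and $u_\mu\ne0$ whenever $F_\mu\ne\{0\}$.

We claim that $M$ is the number of choices of $\sigma$ and of a tuple with $j<d$ such that
\begin{equation}
\label{eq:cond}
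u_\mu\in\sigma^\mu U_\mu F_\mu,\quad w\in\sigma^\mu U_\mu F_\mu^*\quad\text{for all }\mu .
\end{equation}
Let $P_\sigma$ be the closed cone in $W_d$ defined by the weak inequalities $\sigma^\mu w\cdot\xi\ge0$, $\xi\in X^\mu$.
By the Kuhn-Tucker conditions, $w\in P_\sigma$ is the point of $P_\sigma$ nearest to $e_d$ if and only if Eq.~\eqref{eq:decomp} holds for some $u_0\in W_d^\perp$ and $u_\mu\in\sigma^\mu U_\mu K\cap w^\perp$.

Suppose that $M$ counts $\sigma$.
Then the nearest point $w$ is nonzero, and it selects a unique tuple with $w\in\sigma^\mu U_\mu F_\mu^*$.
As $w$ is orthogonal to $W_d^\perp+\sum_\mu E_\mu$, we have $j<d$, and the Kuhn-Tucker conditions give Eq.~\eqref{eq:cond}.

Conversely, Eq.~\eqref{eq:cond} makes $w$ the nearest point, so at most one tuple works for each $\sigma$.
Since the sum of subspaces is direct and $X$ lies in an open half-space, some $w'\in W_d$ is positive on $\sigma^\mu X^\mu\cap E_\mu$ for all $\mu$.
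For small $\epsilon>0$, the vector $w+\epsilon w'$ lies in $D_\sigma\cap W_d$.
It has positive scalar product with $e_d$, because $e_d\cdot w=|w|^2>0$.
Thus $M$ counts $\sigma$, and the claim follows.

\paragraph{Averaging.}
Fix $\sigma$ and a tuple with $j<d$.
Replace each $U_\mu$ by $U_\mu R_\mu$, where the $R_\mu$ are independent and uniform in $O(E_{F_\mu})\times O(E_{F_\mu}^\perp)$.
This preserves the law of the data.
It also preserves each $E_\mu$, and hence $w$ and the $u_\mu$.
Given the $U_\mu$, it turns each $F_\mu$ and each $F_\mu^*$ uniformly and independently inside its own subspace.
Equation~\eqref{eq:cond} therefore has probability $\prod_\mu b_{F_\mu}c_{F_\mu}$.

Let $a_j$ be the coefficient of $x^j$ in $\bar\Theta^p$.
Summing over tuples and over the $2^p$ labellings gives $\av M=a_0+\dots+a_{d-1}$.
Equation~\eqref{eq:slice} then gives $\av{\mathcal N_d}=2(a_{d-1}+a_{d-3}+\cdots)$ by induction on $d$.
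The case $d=n$ is the theorem.\eop

\subsection{Nonmonotonicity and transition beyond mean field}

\begin{corollary}
\label{cor}
Let $X$ lie in an open half-space and contain two distinct points.
Then $0<\bar\theta_0<1$ and $\bar\theta_1>0$.
We have $\bar C_{n,p}=2^p$ for $kp\le n$, whereas
\begin{equation}
\label{eq:exactasym}
\bar C_{n,p}\sim2\binom{p}{n-1}\bar\theta_1^{\,n-1}\bar\theta_0^{\,p-n+1}\to0
\end{equation}
as $p\to\infty$ at fixed $n$.
Parts (a) and (b) of Theorem~\ref{thm:true} hold for $\bar C_{n,p}$, with $\bar\Theta$ in place of $\Theta$ and a different constant $A$.
\end{corollary}

The number $\bar\theta_0$ is the probability that a random hyperplane leaves $X$ on one side, so it lies in $(0,1)$.
The cone $K$ has an extreme ray, so $\bar\theta_1>0$.
If $kp\le n$, the spans of the multiplets are almost surely independent, and every labelling is realizable.
In particular $\bar C_{k,1}=\bar C_{k+1,1}=2$, and adding these two cases of Theorem~\ref{thm:exact} gives $\bar\Theta(1)=2$.
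The binomial expansion of $[\bar\theta_0+(\bar\Theta-\bar\theta_0)]^p$ gives $a_j\sim\binom pj\bar\theta_1^{\,j}\bar\theta_0^{\,p-j}$ at fixed $j$.
The term $j=n-1$ dominates, which proves Eq.~\eqref{eq:exactasym}.

Finally, Eq.~\eqref{eq:tilt} holds for $\bar C_{n,p}$ with $q=p$ and the extra condition that $n-S$ be odd.
This condition has probability tending to $1/2$, since $\av{(-1)^S}=[\bar\Theta(-x)/\bar\Theta(x)]^p\to0$.
At $x=1$, the fraction $\bar C_{n,p}/2^p=2\,\mathrm P(S<n,\ n-S\text{ odd})$ therefore still drops from $1$ to $0$ at $2/\bar\Theta'(1)$.
The upper bound in (a) is unchanged, the lower bound loses a factor $2$, and the sum in Eq.~\eqref{eq:window} runs over odd $i$ with prefactor $2x_*^{\,y}$.\eop

For two points at angle $\ell\in(0,\pi)$, one finds $\bar\Theta(x)=\psi_2+x+(1-\psi_2)x^2$ with $\psi_2=1-\ell/\pi$.
The mean-field coefficients are thus exact for pairs, and only the initial condition differs.
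They are not exact in general.
For an equilateral triplet of side $\ell\to0$, one has $\psi_2\psi_3=1-3\ell/(2\pi)$, so $\theta_3\sim\ell^2/(2\pi^2)$, while $\bar\theta_3\sim\sqrt3\,\ell^2/(8\pi)$.

\subsection{Margin learning}

For the second model of Ref.~\cite{PREG}, nonmonotonicity was inferred from replica computations.
It follows from the sample compression argument of Littlestone and Warmuth~\cite{LW}, applied to support vectors.
Let $\kappa>0$, and let $\mathcal N_\kappa$ count the labellings for which some unit vector $w$ has $\sigma^\mu w\cdot\xi^\mu>\kappa$ for all $\mu$.

\begin{theorem}
\label{thm:margin}
Let $\xi^1,\dots,\xi^p\in\mathbb R^n$ be independent, and let $0<\psi<1$.
Suppose that $\mathrm P(|w\cdot\xi^\mu|>\kappa)\le\psi$ for every $\mu$ and every unit vector $w$.
Then, for $p\ge n$,
\begin{equation}
\av{\mathcal N_\kappa}\le\sum_{j=1}^n\binom pj2^j\psi^{p-j}\le\Big(\frac{2ep}{n}\Big)^n\psi^{p-n}.
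\end{equation}
\end{theorem}

Take a labelling counted by $\mathcal N_\kappa$, and let $u$ be the point nearest to the origin in the convex hull of the $\sigma^\mu\xi^\mu$.
Then $|u|>\kappa$, and $\hat u=u/|u|$ satisfies $\sigma^\mu\hat u\cdot\xi^\mu\ge|u|$ for all $\mu$.
By Carath\'eodory's theorem in the supporting hyperplane, $u$ lies in the hull of some $j\le n$ of these vectors, and it is the nearest point of that hull too.
These $j$ indices and their signs determine $u$, and hence the whole labelling.

There are $\binom pj2^j$ choices of indices and signs.
For a fixed choice, $u$ is independent of the other $p-j$ inputs, each of which must satisfy $|\hat u\cdot\xi^\mu|>\kappa$.
This has probability at most $\psi^{p-j}$, which gives the first inequality.
The second uses $\sum_{j\le n}\binom pj\le(ep/n)^n$.\eop

For standard Gaussian inputs we can take $\psi=\operatorname{erfc}(\kappa/\sqrt2)$ in every dimension.
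Then $\av{\mathcal N_\kappa}\to0$ as $p\to\infty$ at fixed $n$.
The same happens in the thermodynamic limit at every load $\alpha>1$ with $\log(2e\alpha)+(\alpha-1)\log\psi<0$.
At fixed $p$ and $n\to\infty$, instead, the direction of $\sum_\mu\sigma^\mu\xi^\mu$ has margin asymptotic to $\sqrt{n/p}$ in probability, so $\av{\mathcal N_\kappa}\to2^p$.
The annealed entropy is therefore nonmonotonic for all large $n$.

\section{Discussion}

Equation~\eqref{eq:key} explains why only two of the $k+1$ coefficients of the recurrence enter the asymptotics.
Discarding all the others gives one binomial coefficient, and raising them to a geometric progression gives another.
The two agree to leading order when $p\to\infty$ at fixed $n$.
When $p$ is proportional to $n$ they separate, and the whole polynomial $\Theta$ sets the critical load through Eq.~\eqref{eq:alphastar}.

Like the combinatorial theory of Ref.~\cite{PREG}, our results concern average counts.
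They constrain typical samples on two sides.
Above the critical load of Corollary~\ref{cor}, Markov's inequality shows that no labelling is realizable, except with exponentially small probability.
Below the capacity, almost all labellings are realizable.
Between the two, a large average does not prove that a typical sample has a solution.
Replica theory places the satisfiability threshold for pairs in a phase with full replica symmetry breaking~\cite{Pastore}, and we do not locate that threshold here.

\appendix

\section{General position}
\label{app}

If $V$ is a fixed subspace and $E$ a uniformly random one, then $\dim(V+E)=\min(n,\dim V+\dim E)$ almost surely.
Apply this to $E_1,\dots,E_p$ in turn.
Starting from $V=W_d^\perp$ gives the statement for $j\ge d$.
Starting from $V=W_d^\perp\oplus\mathbb Re_d$ shows that, for $j<d$, the sum $\mathbb Re_d+W_d^\perp+\sum_\mu E_\mu$ is direct.
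Hence the decomposition~\eqref{eq:decomp} is unique and $w\ne0$.

Suppose that $u_\mu=0$ although $F_\mu\ne\{0\}$.
By uniqueness, $w$ equals the vector $\tilde w$ obtained from the tuple in which $F_\mu$ is replaced by $\{0\}$, so $\tilde w\perp E_\mu$.
But $\tilde w$ is almost surely nonzero and is independent of $U_\mu$, so this event has probability zero.
There are finitely many tuples, and the statements hold for all of them at once.

\end{document}
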